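# Real vs. Complex Null Space Properties for Random Sign Patterns

Claude

*Autonomous unpublished manuscript*

**Abstract**

For a real measurement matrix, ℓ₁-minimization is known to recover all complex vectors on a given support exactly when it recovers all real ones. We determine what remains of this equivalence when "all" is replaced by "most". Suppose that, on a set of $s$ linearly independent columns, all but a fraction $p$ of the real sign patterns satisfy the null space inequality with constant $\rho<1$. We prove that a vector with independent uniform complex phases is then recovered except with probability at most
$$Cp\,\min\Big\{s,\ \big[(1-\rho)\ln(e/(1-\rho))\big]^{-1/2}\Big\},$$
where $C$ is an absolute constant. For $1/2\le\rho<1$, this factor has the optimal order, logarithm included. In particular, there are real matrices for which separate recovery of the real and imaginary parts succeeds with probability $1-O(1/s)$, while complex ℓ₁-minimization succeeds with probability at most $1\%$. In the reverse direction, from complex to real vectors, the null space constant must be multiplied by $\pi/2$, and this is optimal too.

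Pour une matrice de mesure réelle, la minimisation ℓ₁ reconstruit tous les vecteurs complexes de support donné si et seulement si elle reconstruit tous les vecteurs réels. Nous étudions cette équivalence pour des signes et des phases indépendants et uniformes, les colonnes du support étant linéairement indépendantes. Nous déterminons l'ordre optimal du facteur perdu sur la probabilité d'échec en passant du cas réel au cas complexe, en fonction de la parcimonie et de la marge de stabilité. Dans l'autre sens, la constante du noyau doit être multipliée par $\pi/2$, ce qui est également optimal.

---

This note concerns the probability that a sparse vector $\mathbf x$ with random signs or phases is recovered from $\mathbf y=A\mathbf x$ by the program

$$(\mathrm P_1)\qquad \text{minimize }\ \|\mathbf z\|_1\quad\text{subject to }A\mathbf z=\mathbf y .$$

Throughout, $A$ is a real $m\times N$ matrix, $S\subseteq\{1,\dots,N\}$ is a set of size $s\ge1$ with complement $\overline S$, and the columns of $A$ indexed by $S$ are linearly independent. Recovery on $S$ is governed by the seminorm

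$$R(\mathbf z):=\max\Big\{\operatorname{Re}\sum_{j\in S}\overline{z_j}\,u_j\ :\ \mathbf u\in\ker_{\mathbb C}A,\ \|\mathbf u_{\overline S}\|_1\le1\Big\},\qquad \mathbf z\in\mathbb C^S. \tag{1}$$

When $\mathbf z$ is real, the maximum is attained at a real vector $\mathbf u$. If $\mathbf x$ has support $S$ and pattern $\boldsymbol\sigma:=(x_j/|x_j|)_{j\in S}$, we call $R(\boldsymbol\sigma)$ the *null space constant* of this pattern. It measures the stability of the recovery, since

$$\|\mathbf z\|_1-\|\mathbf x\|_1\ge(1-R(\boldsymbol\sigma))\,\|\mathbf z_{\overline S}\|_1\quad\text{whenever }A\mathbf z=A\mathbf x. \tag{2}$$

The vector $\mathbf x$ is the unique solution of $(\mathrm P_1)$ if $R(\boldsymbol\sigma)<1$, and it is not a solution if $R(\boldsymbol\sigma)>1$. For real vectors, the condition $R(\boldsymbol\sigma)<1$ is also necessary for unique recovery, see [4, Section 4.4] for details.

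Let $\boldsymbol\varepsilon$ be uniformly distributed on $\{-1,1\}^S$, let $\boldsymbol\zeta\in\mathbb C^S$ have independent entries uniformly distributed on the unit circle, and put

$$p_{\mathbb R}(t):=\mathbb P\big(R(\boldsymbol\varepsilon)>t\big),\qquad p_{\mathbb C}(t):=\mathbb P\big(R(\boldsymbol\zeta)>t\big),\qquad t>0. \tag{3}$$

Foucart and Gribonval [3] proved, by comparing the perimeters of two nested polygons, that the real and complex stable null space properties coincide. In the present notation, $p_{\mathbb R}(t)=0$ if and only if $p_{\mathbb C}(t)=0$. Lai and Liu [5] extended this to jointly sparse vectors. We ask whether $p_{\mathbb R}$ and $p_{\mathbb C}$ are also *small* simultaneously.

The question bears on a choice pointed out in [3]: a complex vector can be recovered either by one second order cone program or by two linear programs, one for its real part and one for its imaginary part. Van den Berg and Friedlander [1] gave individual instances where joint recovery succeeds and separate recovery fails, and vice versa. Their experiments with random signals favor joint recovery. So do the bounds of Eldar and Rauhut [2], which extend those of Tropp [8] for random phases. These bounds rely on assumptions that make one explicit dual certificate work, and they do not compare the actual failure probabilities. General comparison principles for random sums do apply to $R$, but for complex scalars they change the level $t$ by a constant factor, see [7]. Such a loss is too large to compare recovery thresholds.

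We show that the price of passing from real to complex patterns, with a relative loss $\eta$ in the level, is exactly of the order of

$$\kappa(s,\eta):=\min\Big\{s,\ \frac1{\sqrt{\eta\ln(e/\eta)}}\Big\}\quad(0<\eta\le1),\qquad \kappa(s,0):=s. \tag{4}$$

The upper bound is Theorem 1 and the lower bound is Theorem 2. The passage from complex to real patterns is the trivial implication in [3], but here it costs a factor $\pi/2$ in the level. This is Theorem 3.

**Theorem 1.** There is an absolute constant $C$ such that, for all $A$ and $S$ as above and all $t>0$,

$$p_{\mathbb C}(t)\le s\,p_{\mathbb R}(t), \tag{5}$$

$$p_{\mathbb C}\Big(\frac{t}{\cos(\pi/2k)}\Big)\le 2k\,p_{\mathbb R}(t)\quad\text{for all integers }k\ge2, \tag{6}$$

$$p_{\mathbb C}\big((1+\eta)t\big)\le C\,\kappa(s,\eta)\,p_{\mathbb R}(t)\quad\text{for all }0\le\eta\le1. \tag{7}$$

Taking $t=\rho$ and $\eta=1-\rho$ in (7) gives the bound stated in the abstract, because $(2-\rho)\rho<1$.

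*Proof.* Multiplying the columns indexed by $\overline S$ by a positive number multiplies $R$ by that number, so we assume that $t=1$, and we set $p:=p_{\mathbb R}(1)$. We write $v\cdot w:=\operatorname{Re}(\overline vw)$ for $v,w\in\mathbb C$. Given $\mathbf u\in\ker_{\mathbb C}A$ with $\|\mathbf u_{\overline S}\|_1\le1$, we define

$$V(\mathbf x):=\sum_{j\in S}x_ju_j\quad(\mathbf x\in\mathbb R^S),\qquad h(\nu):=\sum_{\ell\in\overline S}|\nu\cdot u_\ell|\quad(\nu\in\mathbb C).$$

Since $\operatorname{Re}(\overline\nu\mathbf u)$ is a real null vector, we have

$$\nu\cdot V(\mathbf x)\le h(\nu)\quad\text{for all }\nu\in\mathbb C\text{ and all }\mathbf x\in\mathbb R^S\text{ with }R(\mathbf x)\le1. \tag{8}$$

Geometrically, $V(\mathbf x)$ lies in the polygon $\sum_{\ell\in\overline S}[-u_\ell,u_\ell]$ used in [3], whose support function is $h$.

We start with (5), using an average over directions as in [3, 5]. The sign vectors $\boldsymbol\sigma(\theta):=(\operatorname{sgn}(e^{i\theta}\cdot\zeta_j))_{j\in S}$, defined for all but finitely many $\theta\in[0,2\pi)$, will be called the *shadows* of $\boldsymbol\zeta$. They satisfy $\boldsymbol\zeta=\frac14\int_0^{2\pi}e^{i\theta}\boldsymbol\sigma(\theta)\,d\theta$. If $R\le1$ on all shadows, then (8) gives, for every $\mathbf u$ as above,

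$$\operatorname{Re}\sum_{j\in S}\overline{\zeta_j}u_j=\frac14\int_0^{2\pi}e^{i\theta}\cdot V(\boldsymbol\sigma(\theta))\,d\theta\le\frac14\int_0^{2\pi}h(e^{i\theta})\,d\theta=\|\mathbf u_{\overline S}\|_1\le 1,$$

so that $R(\boldsymbol\zeta)\le1$. Now write $\zeta_j=\varepsilon_jz_j$ with $\boldsymbol\varepsilon$ independent of $\mathbf z$, and condition on $\mathbf z$. There are at most $s$ shadows up to sign, and each of them is uniformly distributed on $\{-1,1\}^S$. A union bound proves (5).

For (6), we need the contraction principle, see [6, Theorem 4.4], in the form

$$\mathbb P\big((\lambda_j\varepsilon_j)_j\notin\mathcal D\big)\le2\,\mathbb P(\boldsymbol\varepsilon\notin\mathcal D)\quad\text{for closed convex }\mathcal D\subseteq\mathbb R^S\text{ and }\boldsymbol\lambda\in[-1,1]^S. \tag{9}$$

We recall the argument, since $\mathcal D$ need not be symmetric. One may assume that $\lambda_1\ge\dots\ge\lambda_s\ge0$. Then $(\lambda_j\varepsilon_j)_j$ is a convex combination of the vectors $\boldsymbol\varepsilon^{(j)}:=(\varepsilon_1,\dots,\varepsilon_j,0,\dots,0)$, $0\le j\le s$. Condition on the first of these that falls outside $\mathcal D$. It is the midpoint of $\boldsymbol\varepsilon$ and $2\boldsymbol\varepsilon^{(j)}-\boldsymbol\varepsilon$, which have the same conditional law, so $\boldsymbol\varepsilon\notin\mathcal D$ with conditional probability at least $1/2$. This yields (9).

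Fix $k\ge2$, and put $\delta:=\pi/(2k)$, $\nu_a:=-ie^{i(2a+1)\delta}$, and $h_a:=h(\nu_a)$ for $a\in\mathbb Z$. The set $\sin\delta\sum_{a=1}^k[-\nu_a,\nu_a]$ is a regular $2k$-gon with circumradius $1$ and inradius $\cos\delta$. The value of the circumradius implies that

$$\sin\delta\sum_{a=1}^kh_a\le\|\mathbf u_{\overline S}\|_1\le1. \tag{10}$$

The value of the inradius allows us to write $z_j\cos\delta=\sin\delta\sum_{a=1}^k\lambda_j^a\nu_a$ with $\lambda_j^a\in[-1,1]$. By (9), the $k$ real vectors $\mathbf x^a:=(\lambda^a_j\varepsilon_j)_j$ all satisfy $R(\mathbf x^a)\le1$, except with probability at most $2kp$. In that case, (8) and (10) give

$$\cos\delta\ \operatorname{Re}\sum_{j\in S}\overline{\zeta_j}u_j=\sin\delta\sum_{a=1}^k\nu_a\cdot V(\mathbf x^a)\le1,$$

and (6) follows.

The main work is to gain the logarithm in (7). We shall prove that

$$p_{\mathbb C}\Big(1+\frac9{k^2}\Big)\le\frac{560\,k}{\sqrt{\ln k}}\;p\quad\text{for all }k\ge2. \tag{11}$$

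For $\eta>0$, the choice $k=\lceil3/\sqrt\eta\,\rceil$ satisfies $k\le4/\sqrt\eta$ and $\ln k\ge\frac12\ln(e/\eta)$, so (5) and (11) imply (7). We note that $(1+2\sin^2\delta)/\cos\delta\le1+9/k^2$. In particular, (11) follows from (6) when $\ln k<49$, and we assume from now on that $\ln k\ge49$. The idea is that about $\sqrt{\ln k}$ vertices of a discretized polygon may be allowed to violate (8), because the remaining vertices limit the size of these violations.

We first discretize the phases. Let $\boldsymbol\omega\in\mathbb C^S$ have independent entries uniformly distributed on the $2k$-th roots of unity. We claim that

$$p_{\mathbb C}(t'/\cos\delta)\le4\,\mathbb P\big(R(\boldsymbol\omega)>t'\big)\quad\text{for all }t'>0. \tag{12}$$

Indeed, write $\zeta_j=\mu_je^{i\phi_j}$, where $\mu_j$ is uniform on the odd powers of $e^{i\delta}$ and $\phi_j$ is independent and uniform on $[-\delta,\delta]$. With $\lambda_j:=\tan\phi_j/\tan\delta\in[-1,1]$, we have

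$$\zeta_j\cos\delta=\cos\phi_j\ \mu_j(\cos\delta+i\lambda_j\sin\delta).$$

Conditionally on the $\phi_j$ and on the pairs $\{\pm\mu_j\}$, one application of (9) removes the factors $\cos\phi_j$. Conditionally on the $\mu_j$ and the $|\lambda_j|$, a second application replaces each $\lambda_j$ by its sign. The resulting entries $\mu_je^{\pm i\delta}$ are distributed as those of $\boldsymbol\omega$, which proves (12).

Next, we generate $\boldsymbol\omega$ from a random tour of a cube. Give each $j\in S$ a uniform class $c(j)\in\{1,\dots,k\}$ and a uniform sign $\xi_j$, all independently. For $\boldsymbol\sigma\in\{-1,1\}^k$, put $\mathbf x(\boldsymbol\sigma):=(\xi_j\sigma_{c(j)})_{j\in S}$. We call $\boldsymbol\sigma$ *bad* if $R(\mathbf x(\boldsymbol\sigma))>1$, and *good* otherwise. The set of bad vectors is symmetric, and its density $\beta$ in $\{-1,1\}^k$ has expectation $p$.

Independently, choose $\boldsymbol\sigma^0$ uniformly in $\{-1,1\}^k$ and choose a uniform permutation $\tau$ of $\{1,\dots,k\}$, extended $k$-periodically to $\mathbb Z$. Let $\boldsymbol\sigma^a$ be obtained from $\boldsymbol\sigma^{a-1}$ by flipping the coordinate $\tau(a)$. Then $\boldsymbol\sigma^{a+k}=-\boldsymbol\sigma^a$, and each $\boldsymbol\sigma^a$ is uniform and independent of $\tau$. For fixed $\boldsymbol\sigma^0$ and $\tau$, the vector

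$$\boldsymbol\omega:=\frac12\sum_{a=1}^ke^{2ia\delta}\big(\mathbf x(\boldsymbol\sigma^a)-\mathbf x(\boldsymbol\sigma^{a-1})\big)$$

has the required distribution. We now condition on the classes $c(j)$ and the signs $\xi_j$, so that only the tour is random.

An index $a$ is called good or bad according to $\boldsymbol\sigma^a$. An index $b$ is called *clean* if $b-1$ and $b$ are both good. Put

$$n:=\big\lfloor\sqrt{\ln k}/7\big\rfloor\ge1,\qquad M:=\lfloor k/n\rfloor,\qquad L:=\sum_{r=1}^M\frac1r .$$

From $\ln(k/n)\le L\le1+\ln k$ and $\ln k\ge49$, we obtain $L\ge40n^2$ and $n^2L^2/k\le1/4$. For a bad index $a$ and $1\le r\le M$, consider the block

$$J_r(a):=\{a+(r-1)n+1,\dots,a+rn\}.$$

We call it an *exit* if it has an initial segment $J$ such that flipping the coordinates $\tau(b)$, $b\in J$, in $\boldsymbol\sigma^a$ produces a good vector. Let $Y_a$ be the sum of $1/r$ over the exits $J_r(a)$. We consider the event

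$$\mathcal E:\quad\text{at most }n\text{ indices }a\in\{1,\dots,k\}\text{ are bad, and each of them satisfies }Y_a\ge L/4 .$$

We are going to show that $\mathcal E$ fails with probability at most $10k\beta/n$, and that $R(\boldsymbol\omega)\le1+2\sin^2\delta$ on $\mathcal E$. Averaging over the classes and signs, and using (12) and $n\ge\sqrt{\ln k}/14$, will then give (11).

By Markov's inequality, more than $n$ indices are bad with probability at most $k\beta/n$. For a bad vector $\boldsymbol\sigma$, let $q(\boldsymbol\sigma)$ be the probability of meeting a good vector when $n$ distinct random coordinates of $\boldsymbol\sigma$ are flipped one after the other. We say that $\boldsymbol\sigma$ is *deep* if $q(\boldsymbol\sigma)<1/2$.

Consider a window of $n$ consecutive indices, and condition on the tour from the start of this window up to its first deep vector $\boldsymbol\sigma^a$, assuming there is one. The next $n$ flipped coordinates form a uniform tuple of distinct coordinates, conditioned to avoid fewer than $n$ coordinates already used. An unconditioned tuple fails to avoid them with probability at most $n^2/k\le1/4$. Therefore $\boldsymbol\sigma^a,\dots,\boldsymbol\sigma^{a+n}$ are all bad with conditional probability at least $1/2-1/4$. In that case the last index of the window is bad, an event of probability $\beta$. Hence the window contains a deep vector with probability at most $4\beta$, and the whole tour contains one with probability at most $4\beta\lceil k/n\rceil\le8k\beta/n$.

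Now fix $a$ and condition on $\boldsymbol\sigma^a$, assumed bad but not deep. Each block is an exit with probability $q(\boldsymbol\sigma^a)\ge1/2$, so $\mathbb EY_a\ge L/2$. The coordinates attached to two different blocks are distributed as two independent tuples conditioned to be disjoint, so the corresponding indicators have covariance at most $n^2/k$. It follows that $\operatorname{Var}Y_a\le\pi^2/24+n^2L^2/k\le1$. By Chebyshev's inequality, $Y_a<L/4$ with conditional probability at most $16/L^2\le1/n$. Summing over $a$ contributes at most $k\beta/n$. The three contributions add up to the announced $10k\beta/n$.

It remains to bound $R(\boldsymbol\omega)$ on $\mathcal E$. Fix $\mathbf u\in\ker_{\mathbb C}A$ with $\|\mathbf u_{\overline S}\|_1\le1$, and put

$$V_a:=V(\mathbf x(\boldsymbol\sigma^a)),\qquad E_a:=V_a-V_{a-1},\qquad g_a:=\nu_a\cdot V_a-h_a .$$

The sequences $(g_a)$ and $(h_a)$ are $k$-periodic, and sums over $a$ or $b$ below run over one period unless otherwise indicated. A summation by parts and (10) give

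$$\operatorname{Re}\sum_{j\in S}\overline{\omega_j}u_j=\sin\delta\sum_a\nu_a\cdot V_a\le1+\sin\delta\sum_ag_a. \tag{13}$$

By (8), we have $g_a\le0$ for good $a$, and we set $D:=\sum_{a\text{ good}}|g_a|$. In view of $\nu_{b-1}+\nu_{b+1}=2\cos(2\delta)\nu_b$, the numbers

$$\Delta_b:=h_{b-1}+h_{b+1}-2\cos(2\delta)h_b$$

are nonnegative. By (10), they satisfy $\sum_b\Delta_b=4\sin^2\delta\sum_bh_b\le4\sin\delta$.

Let $b$ be clean. Applying (8) to $V_{b-1}$ in the directions $\nu_b$ and $\nu_{b-2}$, we get

$$h_b\ \ge\ \nu_b\cdot V_{b-1}\ \ge\ 2\cos(2\delta)(h_{b-1}+g_{b-1})-h_{b-2}.$$

Since $\nu_b\cdot V_b=h_b+g_b$, this gives $g_b\le\nu_b\cdot E_b\le\Delta_{b-1}+2|g_{b-1}|$. In the same way, applying (8) to $V_b$ in the directions $\nu_{b-1}$ and $\nu_{b+1}$ gives $g_{b-1}\le-\nu_{b-1}\cdot E_b\le\Delta_b+2|g_b|$. Thus $|\nu_{b-1}\cdot E_b|$ and $|\nu_b\cdot E_b|$ are both at most

$$m_b:=\Delta_{b-1}+\Delta_b+2|g_{b-1}|+2|g_b|,\qquad\text{and}\qquad\sum_{b\text{ clean}}m_b\le8\sin\delta+4D. \tag{14}$$

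For $a<b$, the identity

$$\nu_a=\frac{\sin(2(b-a)\delta)}{\sin2\delta}\,\nu_{b-1}-\frac{\sin(2(b-a-1)\delta)}{\sin2\delta}\,\nu_b$$

then shows that $|\nu_a\cdot E_b|\le2(b-a)m_b$.

Let $a$ be bad, and let $J_r(a)$ be an exit made of clean indices, with initial segment $J$ as in the definition. For $a<b\le a+k$, the coordinate $\tau(b)$ has the same value in $\boldsymbol\sigma^a$ as in $\boldsymbol\sigma^{b-1}$. The good vector provided by this exit therefore corresponds to the point $V_a+\sum_{b\in J}E_b$. Applying (8) to this point in the direction $\nu_a$, we obtain

$$g_a\le\sum_{b\in J}|\nu_a\cdot E_b|\le2rn\sum_{b\in J_r(a)}m_b. \tag{15}$$

On $\mathcal E$, at most $2n$ indices per period are not clean. The sum of $1/r$ over the exits made of clean indices is thus at least $L/4-2n\ge8n^2$. We divide (15) by $r$ and sum over these exits, which are disjoint and lie in one period. Together with (14), this gives

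$$g_a\le\frac{2n(8\sin\delta+4D)}{8n^2}=\frac{2\sin\delta+D}{n}.$$

There are at most $n$ bad indices, and the good ones contribute $-D$, so $\sum_ag_a\le2\sin\delta$. By (13), we conclude that $R(\boldsymbol\omega)\le1+2\sin^2\delta$. □

The next result shows that (7) is optimal, even when complex recovery is required to fail for most patterns.

**Theorem 2.** For each $0<\gamma<1$, there is a constant $C_\gamma$ with the following property. For all $s\ge1$ and $0\le\eta\le1$, there exist a real matrix $A$ and a set $S$ of $s$ linearly independent columns such that

$$p_{\mathbb R}(1)\le\frac{C_\gamma}{\kappa(s,\eta)}\qquad\text{and}\qquad p_{\mathbb C}(1+\eta)\ge1-\gamma .$$

Moreover, the factor $s$ in (5) cannot be replaced by a smaller number for any $s\ge2$.

To interpret this, take $\eta>0$ and divide the columns indexed by $\overline S$ by $1+\eta$. All real patterns but a fraction $C_\gamma/\kappa(s,\eta)$ then have a null space constant at most $\rho:=1/(1+\eta)$. Yet, with probability at least $1-\gamma$, a vector with random phases is not even a solution of $(\mathrm P_1)$. Since $\kappa(s,\eta)\ge\kappa(s,1-\rho)/\sqrt2$, the factor in the abstract has the optimal order for $1/2\le\rho<1$.

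The real and imaginary parts of such a vector each have uniform random signs. Choosing $\eta=1/(s^2\ln(es))$, for which $\kappa(s,\eta)\ge s/\sqrt3$, we find that the two linear programs succeed with probability $1-O(C_\gamma/s)$. The second order cone program succeeds with probability at most $\gamma$.

*Proof.* We first build a matrix from a prescribed symmetric set $\mathcal B\subseteq\{-1,1\}^k$, $k\ge2$. Let $\mathcal P$ be the convex hull of $\{-1,1\}^k\setminus\mathcal B$ and of $[-1/2,1/2]^k$. For $\mathbf u\in\mathbb C^k\setminus\{0\}$, the set

$$\mathcal Q(\mathbf u):=\Big\{\sum_{j=1}^kx_ju_j:\mathbf x\in\mathcal P\Big\}$$

is a symmetric convex polygon, possibly degenerate. It is therefore a finite sum of segments $\sum_\ell[-c_\ell,c_\ell]$, and its perimeter is $4\sum_\ell|c_\ell|$.

Given finitely many vectors $\mathbf u^1,\dots,\mathbf u^d$, with associated numbers $c^r_\ell$, let $A$ be a real matrix whose real null space consists of the vectors

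$$\Big(\sum_{r=1}^d\operatorname{Re}(\lambda_r\mathbf u^r),\ \big(\operatorname{Re}(\lambda_rc^r_\ell)\big)_{r,\ell}\Big),\qquad\lambda_1,\dots,\lambda_d\in\mathbb C,$$

and let $S$ consist of the first $k$ indices. For $\mathbf x\in\mathcal P$, the point $\sum_jx_ju^r_j$ belongs to $\mathcal Q(\mathbf u^r)$, so

$$\Big|\sum_jx_j\operatorname{Re}(\lambda_ru_j^r)\Big|\le\sum_\ell|\operatorname{Re}(\lambda_rc^r_\ell)|.$$

Summing over $r$ shows that $|\sum_jx_jv_j|\le\|\mathbf v_{\overline S}\|_1$ for every real null vector $\mathbf v$. As $\mathcal P$ contains a cube, the columns indexed by $S$ are linearly independent, and we have $R\le1$ on $\mathcal P$. On the other hand, the complex null space contains the vector made of $\mathbf u^r$, of the numbers $c^r_\ell$, and of zeros. Consequently,

$$p_{\mathbb R}(1)\le2^{-k}|\mathcal B|\qquad\text{and}\qquad R(\mathbf z)\ge\max_{1\le r\le d}\frac{4\,|\sum_j\overline{z_j}u^r_j|}{\operatorname{Perimeter}(\mathcal Q(\mathbf u^r))}. \tag{16}$$

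We say that $\mathbf u$ is an *$\eta$-witness* for $\boldsymbol\zeta$ if $4|\sum_j\overline{\zeta_j}u_j|>(1+\eta)\operatorname{Perimeter}(\mathcal Q(\mathbf u))$. For each $\mathbf u$, this is an open condition on $\boldsymbol\zeta$. Finitely many vectors $\mathbf u^r$ therefore serve as witnesses for all the patterns that have one, up to a set of arbitrarily small probability. By (16), $p_{\mathbb C}(1+\eta)$ can be made at least the probability that an $\eta$-witness exists, less an arbitrarily small amount.

To find witnesses, put $\mathbf v(\theta):=\operatorname{Re}(e^{-i\theta}\mathbf u)$. Cauchy's formula for the perimeter reads

$$\operatorname{Perimeter}(\mathcal Q(\mathbf u))=4\|\mathbf u\|_1-\int_0^{2\pi}\Big(\|\mathbf v(\theta)\|_1-\max_{\mathbf x\in\mathcal P}\langle\mathbf x,\mathbf v(\theta)\rangle\Big)\,d\theta, \tag{17}$$

where the integrand is nonnegative. If a shadow of $\boldsymbol\zeta$ lies in $\mathcal B$ and $\mathbf u=\boldsymbol\zeta$, the integrand is positive on an interval, so $\boldsymbol\zeta$ is its own $0$-witness. Almost surely, $\boldsymbol\zeta$ has exactly $k$ distinct shadows up to sign. For $\mathcal B=\{\pm(1,\dots,1)\}$, one of them thus lies in $\mathcal B$ with probability $k2^{1-k}$, whereas $p_{\mathbb R}(1)\le2^{1-k}$. With $k=s$, this proves the last assertion of the theorem.

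To obtain a margin, we give the entries of $\mathbf u$ unequal moduli. Call an angle $\theta$ *regular* for $\boldsymbol\zeta$ if

$$\min_j|e^{i\theta}\cdot\zeta_j|\ge\frac1{2k}\qquad\text{and}\qquad\sum_{j=1}^k\frac1{|e^{i\theta}\cdot\zeta_j|}\le4k\ln(4k).$$

The first condition excludes a proportion at most $(2k/\pi)\arcsin(1/2k)\le1/2$ of all angles. The function equal to $1/|\cos\theta|$ when $|\cos\theta|\ge1/(2k)$, and to zero otherwise, has mean at most $\ln(4k)$. By Markov's inequality, the second condition excludes a further proportion at most $1/4$. Hence at least a quarter of all angles are regular.

Suppose that $\theta_0$ is regular and that the shadow $\boldsymbol\sigma(\theta_0)$ lies in $\mathcal B$. Take $u_j:=\zeta_j/|e^{i\theta_0}\cdot\zeta_j|$. Then $\mathbf v(\theta_0)=\boldsymbol\sigma(\theta_0)$ and $|u_j|\le2k$. For $|\theta-\theta_0|\le1/(4k)$, the vector $\mathbf v(\theta)$ therefore has signs $\boldsymbol\sigma(\theta_0)$ and entries of modulus at least $1/2$. Any other sign vector has inner product at most $\|\mathbf v(\theta)\|_1-1$ with $\mathbf v(\theta)$. Any point of $[-1/2,1/2]^k$ has inner product at most $\|\mathbf v(\theta)\|_1-k/4$ with it. The integrand in (17) is thus at least $1/2$ on this arc and on the opposite one, so

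$$\operatorname{Perimeter}(\mathcal Q(\mathbf u))\le4\|\mathbf u\|_1-\frac1{2k}.$$

Since $\sum_j\overline{\zeta_j}u_j=\|\mathbf u\|_1\le4k\ln(4k)$, the vector $\mathbf u$ is an $\eta_k$-witness for $\boldsymbol\zeta$, where

$$\eta_k:=\frac1{32k^2\ln(4k)} .$$

We now choose $\mathcal B$ at random, including each pair $\pm\boldsymbol\sigma$ independently with probability

$$q:=\min\Big\{1,\ \frac{128\ln(4/\gamma)}{\gamma k}\Big\}.$$

The zeros of the functions $\theta\mapsto e^{i\theta}\cdot\zeta_j$ are $k$ independent uniform points of $\mathbb R/\pi\mathbb Z$. They cut this circle into $k$ arcs, of relative lengths $w_1,\dots,w_k$, which correspond to distinct pairs of opposite shadows. The expectation of $\sum_jw_j^2$ is the probability that two additional uniform points fall in the same arc, namely $2/(k+1)$. Hence $\sum_jw_j^2\le8/(\gamma k)$, except with probability at most $\gamma/4$.

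When this bound holds, the Cauchy–Schwarz inequality shows that at least $\gamma k/128$ arcs contain a regular angle, because these arcs have total relative length at least $1/4$. The set $\mathcal B$ misses all the corresponding shadows with probability at most $\gamma/4$. Let $f(\mathcal B)$ denote the probability, over $\boldsymbol\zeta$, that no $\eta_k$-witness exists. We have shown that $\mathbb Ef(\mathcal B)\le\gamma/2$, so

$$\mathbb E\Big[\frac{f(\mathcal B)}\gamma+\frac{2^{-k}|\mathcal B|}{4q}\Big]\le\frac34 .$$

Some set $\mathcal B$ therefore satisfies $f(\mathcal B)\le3\gamma/4$ and $2^{-k}|\mathcal B|\le3q$. The construction above turns it into a matrix with

$$p_{\mathbb R}(1)\le\frac{384\ln(4/\gamma)}{\gamma k}\qquad\text{and}\qquad p_{\mathbb C}(1+\eta_k)\ge1-\gamma .$$

Finally, let $\kappa:=\kappa(s,\eta)$. If $\kappa\ge12$, we take $k:=\lfloor\kappa/6\rfloor$, so that $2\le k\le s$ and $k\ge\kappa/12$. We also have $\eta_k\ge\eta$. This is clear for $\eta=0$, and otherwise it follows from $k^2\le1/(36\eta\ln(e/\eta))$ and $\ln(4k)\le\frac12\ln(e/\eta)$. Replacing $A$ by $A\oplus I_{s-k}$, and adding the new indices to $S$, changes neither probability. If $\kappa<12$, the matrix $[\,I_s\mid3\mathbf e_1\,]$, for which $R(\mathbf z)=3|z_1|$, works as soon as $C_\gamma\ge12$. □

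We turn to the passage from complex to real patterns. The factor $\pi/2$ is familiar from comparisons between real and complex random signs, see [7]. The last result shows that it does not disappear for real measurement matrices.

**Theorem 3.** For all $A$ and $S$ as above and all $t>0$,

$$p_{\mathbb R}(t)\le12\,p_{\mathbb C}(2t/\pi).$$

If $2/\pi$ is replaced by a larger number, the inequality fails for some real matrix and some $t$, whatever absolute constant replaces $12$.

*Proof.* Write $\operatorname{Re}\zeta_j=\varepsilon_jc_j$ with $c_j:=|\operatorname{Re}\zeta_j|$. The $c_j$ are independent of $\boldsymbol\varepsilon$ and have mean $2/\pi$. Their variance is $\frac12-\frac4{\pi^2}>0.094$. Their fourth central moment is $\frac38+\frac4{3\pi^2}-\frac{48}{\pi^4}<0.018$, which is less than three times the squared variance.

Condition on a value of $\boldsymbol\varepsilon$ with $R(\boldsymbol\varepsilon)>t$, and let $\mathbf u$ be a real vector attaining the maximum in (1) for $\boldsymbol\varepsilon$. Then

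$$R(\boldsymbol\zeta)\ge\sum_{j\in S}c_j\varepsilon_ju_j>\frac{2t}\pi+X,\qquad X:=\sum_{j\in S}\Big(c_j-\frac2\pi\Big)\varepsilon_ju_j .$$

The variable $X$ is centered and nonconstant, and $\mathbb EX^4\le3(\mathbb EX^2)^2$. The Cauchy–Schwarz and Hölder inequalities give

$$\mathbb P(X\ge0)\ge\frac{(\mathbb E|X|)^2}{4\,\mathbb EX^2}\ge\frac{(\mathbb EX^2)^2}{4\,\mathbb EX^4}\ge\frac1{12},$$

which proves the inequality.

For the optimality, let the columns of $A$ be $\mathbf e_1,\dots,\mathbf e_s$, indexed by $S$, and the vectors $\boldsymbol\sigma/s$, $\boldsymbol\sigma\in\{-1,1\}^s$. Then

$$R(\mathbf z)=\frac1s\max_{\boldsymbol\sigma}\Big|\sum_{j=1}^s\sigma_jz_j\Big|=\max_\theta\frac1s\sum_{j=1}^s|e^{i\theta}\cdot z_j| .$$

Every real pattern has $R(\boldsymbol\varepsilon)=1$. For $\mathbf z=\boldsymbol\zeta$, the last average is $1$-Lipschitz in $\theta$, so the law of large numbers on a finite grid of angles shows that $R(\boldsymbol\zeta)\to2/\pi$ in probability as $s\to\infty$. Given $\lambda>2/\pi$, choose $t<1$ with $\lambda t>2/\pi$. Then $p_{\mathbb R}(t)=1$, while $p_{\mathbb C}(\lambda t)\to0$. □

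**Remark.** The inequalities of Theorems 1 and 3 are linear in the probabilities. They remain valid when $A$ and $S$ are random and independent of the signs and phases, with $s$ fixed and $R:=\infty$ when the columns indexed by $S$ are dependent. Thus, in any real measurement model, if random real signs have a null space constant at most a fixed $\rho<1$ with probability tending to one, then random complex phases are recovered with probability tending to one, from the same measurements. The proofs of (5) and (6) apply to all independent phases that are invariant under a change of sign. We do not know whether the logarithm in (7) can be gained in that generality.

**Remark.** The matrices in Theorem 2 are specially constructed, and we have not tried to keep $m$ and $N$ small in terms of $s$. The construction uses the fact that every symmetric convex polygon is a sum of segments, which fails for polytopes in dimension three and higher. The optimal analogue of $\kappa(s,\eta)$ for the joint recovery of three or more real vectors by mixed $\ell_{1,2}$-minimization remains to be determined.
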